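\documentclass[aps,prl,onecolumn]{revtex4}
\usepackage{amsmath,amsfonts,amssymb,bm}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Loop Calculus with a Remainder Term}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The loop series of Chertkov and Chernyak corrects the Belief Propagation (BP)
approximation of a partition function $Z$ exactly, but does not say what is lost
when the series is truncated. We supply a remainder term. Take a finite model with
non-negative factors and $Z>0$, any BP solution with positive messages, and any
$k\ge1$. If the series for $\ln Z$ is cut after the loops with $k$ independent
cycles, the error is at most a constant times a sum over the connected loops with
exactly $k+1$ cycles. A loop enters this sum through a product of explicit local
interaction strengths, and its term is finite if it meets a strictly positive
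factor. The constant depends on $k$ alone. No condition is placed on degrees,
alphabet sizes, girth or temperature, and each term is optimal up to the constant.
On sparse random factor graphs with $N$ spins and mean branching strength
$\lambda<1$, the small parameter of the expansion is at most of order
$1/[N(1-\lambda)^3]$, uniformly in the external fields.
\end{abstract}

\maketitle

Many problems in statistical physics and information science ask for the partition
function of a discrete model on a large finite graph. On a tree it is given by the
recursion of Bethe and Peierls \cite{Bethe}, known in coding and inference as Belief
Propagation (BP) \cite{Gallager}. On a graph with cycles the same equations give an
approximation, whose error one would like to compute or at least to bound.

Chertkov and Chernyak \cite{CC} computed it for binary variables. They showed that
the ratio of the partition function to its BP value is a finite sum over generalized
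loops, the subgraphs without loose ends. The formula has since been extended to
larger alphabets \cite{Mori} and rearranged into a series for the free energy
\cite{WGI}. These series can have exponentially many terms, so in practice they are
truncated \cite{GMK}. In physics the natural truncation is by the number of
independent cycles \cite{MR,Ferrari,Altieri}.

An exact identity does not control such a truncation. The general error bounds known
to us \cite{MZ,MSTA}, discussed at the end of this letter, assume that loops of every
size and complexity have exponentially small weights, at a rate that beats the
maximal degree. This leaves a basic question. Can one certify the $k$-loop
approximation by examining only the next order, as one does for a Taylor polynomial?
We show that one can, for every $k\ge1$ and for non-negative models, if the loops of
the next order are weighted by local interaction strengths that do not depend on
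the BP solution.

We first fix notation for the vertex model. We then state the remainder bound, show
that its terms are optimal, and give two applications, to sparse random graphs and to
graphs of large degree. The derivation has three steps. The effect of restoring one
edge is represented by a recursion on a tree of paths. The cycles of the graph are
then switched on in this recursion one at a time, which gives an exact expression for
the remainder. Finally, each term of that expression is estimated. We close with a
comparison to earlier work and with the limits of the method.

{\bf Vertex Model.} Let $\Gamma=(V,E)$ be a finite simple graph. Each edge $e$
carries a variable $\sigma_e$ from a finite alphabet. Each vertex $a$ carries a factor
$f_a\ge0$, a function of ${\bm\sigma}_a=(\sigma_e)_{e\ni a}$. We assume that
\begin{equation}
Z=\sum_{\bm\sigma}\prod_{a\in V}f_a({\bm\sigma}_a)>0 .
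\end{equation}
An ordinary spin model is included by using one vertex for each interaction and one
for each spin. The factor of a spin vertex forces its edges to agree and carries the
external field.

A \emph{BP solution} is a family of strictly positive messages $u_{a,e}(\sigma_e)$
such that the probability distributions
\begin{equation}
b_a=\frac{1}{z_a}f_a\prod_{e\ni a}u_{a,e},\qquad
b_e=\frac{1}{z_e}u_{a,e}u_{a',e}\quad(e=\{a,a'\})
\end{equation}
are consistent: the marginal of $b_a$ on $e$ is $b_e$. The solution need not be
stable or unique. Its BP partition function is $Z_0=\prod_az_a/\prod_ez_e$.

Put $g_a=b_a/\prod_{e\ni a}b_e$. To \emph{average} a variable $\sigma_e$ will always
mean to integrate it against $b_e$. Consistency then reads
\begin{equation}
\text{the average of $g_a$ over all its variables but one equals $1$.}
\label{BP}
\end{equation}
For $A\subseteq E$, let $W(A)$ be the average of $\prod_ag_a$ when each edge outside
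$A$ is cut, so that its two ends carry independent variables. Then $W(\emptyset)=1$
and $W(E)=Z/Z_0$, and $Z>0$ implies $W(A)>0$. For $\sigma_e=\pm1$, the theorem of
\cite{CC}, applied to the cut model, states that
\begin{equation}
W(A)=1+\sum_{C\subseteq A}\varepsilon(C),\qquad
\varepsilon(C)=\frac{\prod_{a\in C}\sum_{{\bm\sigma}_a}b_a({\bm\sigma}_a)
\prod_{e\in C,\,e\ni a}(\sigma_e-m_e)}{\prod_{e\in C}(1-m_e^2)} .
\label{CC}
\end{equation}
Here $m_e$ is the mean of $b_e$, and $C$ runs over the nonempty subgraphs in which
all degrees are at least two.

From now on a \emph{loop} is a \emph{connected} subgraph of this kind, identified
with its edge set. Its \emph{order} $\beta(H)=|E(H)|-|V(H)|+1$ is its number of
independent cycles. The loops of order one are the simple cycles. Those of order two
are the theta graphs, figure eights and dumbbells. As in \cite{WGI}, define cumulants
$\kappa(H)$ recursively by
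\begin{equation}
\ln W(H)=\sum_{\text{loops }H'\subseteq H}\kappa(H')\qquad\text{for every loop }H.
\label{kappa}
\end{equation}
Thus $\kappa(H)$ is computed from the beliefs on $H$ alone. In the binary case a
simple cycle has $\kappa(C)=\ln(1+\varepsilon(C))$.

The \emph{strength} $\theta_a\in[0,1]$ of a vertex is its Birkhoff contraction
coefficient \cite{Birkhoff}. If $f_a$ has a zero, set $\theta_a=1$. Otherwise set
\begin{equation}
4\artanh\theta_a=\max\,\ln\frac{f_a(x,y)f_a(x',y')}{f_a(x,y')f_a(x',y)} .
\label{theta}
\end{equation}
The maximum is over the edges $e\ni a$, the values $x,x'$ of $\sigma_e$, and the
values $y,y'$ of the remaining variables. An Ising interaction
$\exp(J\sigma_1\cdots\sigma_r)$, $r\ge2$, has strength $\tanh|J|$. We write
$\theta(H)=\prod_{a\in V(H)}\theta_a$.

{\bf Loop decomposition with remainder.} Our main result is the following.

\medskip\noindent
{\it Theorem. For every vertex model with $Z>0$, every BP solution and every $k\ge1$,}
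\begin{equation}
\Bigl|\,\ln\frac{Z}{Z_0}-\sum_{\beta(H)\le k}\kappa(H)\Bigr|
\;\le\;K_k\sum_{\beta(H)=k+1}\artanh\theta(H).
\label{main}
\end{equation}
{\it Both sums run over the loops of $\Gamma$, $\artanh1=\infty$, and
$K_k=(750\,j^5\,2^j)^j$ with $j=k+1$.}
\medskip

When $k$ reaches the number of independent cycles of $\Gamma$, the right side is
empty and Eq.~(\ref{main}) is the exact loop series in logarithmic form. For smaller
$k$ it says that the first omitted order controls all the omitted orders together.
For instance, in a binary model $Z_0\prod_C(1+\varepsilon(C))$, with the product over
simple cycles, approximates $Z$ with an error controlled by loops of order two only.

The weight given to a loop cannot be lowered. Let $\Gamma=H$ be any loop of order
$k+1$, choose any strengths $\theta_a<1$, and put
$f_a=1\pm\theta_a\prod_{e\ni a}\sigma_e$ with exactly one minus sign. Constant
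messages solve BP, and the only nonzero term of Eq.~(\ref{CC}) is
$\varepsilon(H)=-\theta(H)$. The left side of Eq.~(\ref{main}) is therefore
$-\ln(1-\theta(H))\ge\artanh\theta(H)$.

Let ${\cal E}_k$ denote the left side of Eq.~(\ref{main}). The next two statements
concern $N$ spins with arbitrary finite alphabets and external fields. Their
constants depend only on the indicated subscripts.

\medskip\noindent
{\it Corollary 1. Let $2\le r\le N$ and $k\ge1$. Select each $r$-set of spins
independently with probability $d/\binom{N-1}{r-1}$, and give the selected sets
independent copies $t_a$ of a random variable $t\in[0,1]$. Suppose that
$\lambda=d(r-1)\,\mathbb{E}t<1$, and let $0<\delta\le1$. With probability at least}
\begin{equation}
1-\frac{c_{k,r}}{\delta\,[N(1-\lambda)^3]^{k}},
\label{random}
\end{equation}
{\it one has ${\cal E}_k\le\delta$ simultaneously for all fields and all interactions
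on the selected sets with $\theta_a\le t_a$ and $Z>0$, and for all BP solutions.}
\medskip

The parameters may depend on $N$. In particular, for binary spins,
$Z=(1+o(1))Z_0\prod_C(1+\varepsilon(C))$ in probability as long as
$1-\lambda\gg N^{-1/3}$. We show below that this fails for the Ising ferromagnet at
fixed $\lambda>1$, so the threshold $\lambda=1$ cannot be raised.

\medskip\noindent
{\it Corollary 2. Consider pair interactions of strengths $\theta_{il}\le\eta$ on any
graph, with $\sum_l\theta_{il}\le\lambda<1$ for every spin $i$. For every BP solution
and $k\ge1$,}
\begin{equation}
{\cal E}_k\le c_k\,N\,\eta^{k+1}(1-\lambda)^{-3k}.
\label{dense}
\end{equation}

\noindent
Short cycles are allowed here. For an Ising model of degree at most $z$ with
$\tanh|J_{il}|\le\lambda/z$ and fixed $\lambda<1$, the error per spin is
$O(z^{-k-1})$ in arbitrary fields.

{\bf Derivation of the remainder bound.} We may assume that the right side of
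Eq.~(\ref{main}) is finite. Only the functions $g_a$ will be used; they have the same
strengths as the $f_a$. If $g_a$ has a zero, replace it by $(1-s)g_a+s$. This
preserves Eq.~(\ref{BP}), does not increase $\theta_a$, and changes every $W(A)$
continuously as $s\downarrow0$. So we may assume that all $g_a$ are positive. Again by
continuity, we may enlarge the $\theta_a$ slightly, so that $0<\theta_a<1$ and the
left side of Eq.~(\ref{theta}) strictly exceeds the right side.

Fix $a$, an edge at $a$, and two values $x,x'$ on that edge, and write
$\theta=\theta_a$. For a suitable constant $\gamma$, the ratio
${\rm e}^{-\gamma}g_a(x,\cdot)/g_a(x',\cdot)$ lies strictly between
$(1-\theta)/(1+\theta)$ and its inverse. Hence there are positive functions $p,q$ of
the remaining variables such that
\begin{equation}
{\rm e}^{-\gamma}g_a(x,\cdot)=(1+\theta)p+(1-\theta)q,\qquad
g_a(x',\cdot)=(1-\theta)p+(1+\theta)q .
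\label{pq}
\end{equation}
Fix one such triple $\gamma,p,q$ for each choice of the data. We also need the maps
\begin{equation}
\varphi_\theta(z)=\ln\frac{(1+\theta){\rm e}^z+1-\theta}{(1-\theta){\rm e}^z+1+\theta},
\qquad
L_{p,q}(U)=\ln\sum_y\frac{p(y)}{\sum_{y'}q(y')\,{\rm e}^{-U(y,y')}} .
\end{equation}
The second is defined for any real array $U$ and any nonzero $p,q\ge0$. For a
positive function $Y$,
\begin{equation}
U(y,y')=\ln\frac{Y(y)}{Y(y')}\quad\Longrightarrow\quad
L_{p,q}(U)=\ln\frac{\sum_yp(y)Y(y)}{\sum_yq(y)Y(y)} .
\label{ratio}
\end{equation}

{\it Step 1: the tree of paths.} Fix an edge $e$. Insert a new vertex $o$ in its
middle, splitting it into halves $e^+$ and $e^-$, each with the alphabet and belief
of $e$. An edge set containing $e$ is understood to contain both halves. A
\emph{path} is a walk from $o$ that repeats no edge and no vertex, except that its
last vertex may repeat an earlier one. In that case it is \emph{closed}, and
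otherwise it is \emph{open}. The paths form a finite tree, rooted at the trivial
path, in which the children of an open path are its extensions by one edge.

Let $S$ be any set of nontrivial paths. We call its members \emph{muted}. To each
nontrivial open path $\nu$ we attach an array $R_\nu(x,x',\tau)$. Here $x,x'$ are
values on the last edge of $\nu$, and $\tau$ is an assignment of values to all edges.
If $\nu$ is muted, put $R_\nu=0$. Otherwise let $a$ be its endpoint, and let
$\gamma,p,q$ be given by Eq.~(\ref{pq}) for its last edge. Let
$\nu e_1,\dots,\nu e_\ell$ be its open children, in a fixed order. For each closed
child $\nu h$, average $\sigma_h$ in $p$ and $q$ if $\nu h$ is muted, and set
$\sigma_h=\tau_h$ if it is not. Multiply the results by $\prod_ib_{e_i}(y_i)$ to
obtain functions $\bar p,\bar q$ of $y=(y_1,\dots,y_\ell)$. Define
\begin{equation}
R_\nu(x,x',\tau)=\gamma+\varphi_{\theta_a}\bigl(L_{\bar p,\bar q}(U)\bigr),\qquad
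U(y,y')=\sum_{i=1}^{\ell}R_{\nu e_i}(y_i,y_i',\tau^i).
\label{rec}
\end{equation}
The assignment $\tau^i$ is obtained from $\tau$ by writing $y_l$ on $e_l$ for $l<i$
and $y'_l$ on $e_l$ for $l>i$. If $\ell=0$, then $y$ is the empty tuple and $U=0$.

The root has two children, $e^+$ and $e^-$, with arrays $R_+$ and $R_-$. Fix an
assignment $\tau_0$, and form $U_o$ from $R_\pm$ and $\tau_0$ as in Eq.~(\ref{rec}).
With $p_o(y)=b_e(y_1)\delta_{y_1y_2}$ and $q_o(y)=b_e(y_1)b_e(y_2)$, the output at the
root is
\begin{equation}
X(S)=L_{p_o,q_o}(U_o)-L_{b_e,b_e}\bigl(R_+(\cdot,\cdot,\tau_0)\bigr)
-L_{b_e,b_e}\bigl(R_-(\cdot,\cdot,\tau_0)\bigr).
\label{root}
\end{equation}
For an edge set $A$, let $S_A$ consist of the paths whose last edge is not in $A$.
The construction has three properties.

(a) \emph{If $e\in A$, then $X(S_A)=\ln[W(A)/W(A\setminus e)]$.}
Let $\nu$ be a nontrivial open path inside $A$. Delete the vertices that precede its
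endpoint, and multiply the $g_a$ of the remaining vertices. Set the last edge of
$\nu$ to $x$, and set the other edges of $A$ leading to deleted vertices according to
$\tau$. Cut the edges outside $A$ and average all free variables. Call the result
$Y_\nu(x,\tau)$. We claim that $R_\nu=\ln[Y_\nu(x,\tau)/Y_\nu(x',\tau)]$, and argue by
induction from the leaves. Let $Y(y)$ be the same average with the endpoint $a$ also
deleted and with those $e_i$ that lie in $A$ set to $y_i$. The $i$th summand of $U$ is
\[
\ln\frac{Y(y_1,\dots,y_{i-1},y_i,y'_{i+1},\dots,y'_\ell)}
{Y(y_1,\dots,y_{i-1},y'_i,y'_{i+1},\dots,y'_\ell)} .
\]
For $e_i\in A$ this is the induction hypothesis, and for $e_i\notin A$ both quantities
vanish. The sum telescopes to $\ln[Y(y)/Y(y')]$, so Eqs.~(\ref{pq}) and (\ref{ratio})
give the claim. At the root, the same argument shows that the first term of
Eq.~(\ref{root}) is $\ln[W(A)/W(A\setminus e)]$. The other two terms vanish by
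Eq.~(\ref{ratio}).

(b) \emph{If all closed children of $\nu$ are muted and all its open children have
zero arrays, then $R_\nu=0$.} This follows from Eq.~(\ref{ratio}) with $Y=1$,
together with Eqs.~(\ref{pq}) and (\ref{BP}).

(c) \emph{If all paths returning to $o$ are muted, and $R_+=0$ or $R_-=0$, then
$X=0$.} An entry $\tau_h$ is read only when $h$ closes a path. If it closes at a
vertex other than $o$, the entry was overwritten when the path first left that vertex.
So $R_\pm$ do not depend on $\tau$. If, say, $R_-=0$, the first two terms of
Eq.~(\ref{root}) then cancel and the third is zero.

For a general $S$ the arrays are not logarithms of ratios of partition functions.
This is why $L$ was defined on all arrays, and why the two subtractions in
Eq.~(\ref{root}) are needed for (c).

{\it Step 2: switching on the cycles.} For a function $F$ of the muted set, put
$\Delta_\nu F(S)=F(S)-F(S\cup\{\nu\})$. These operators commute. For any ordered list
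${\cal N}=(\mu_1,\mu_2,\dots)$ of paths,
\begin{equation}
F(S)=F(S\cup{\cal N})+\sum_i\Delta_{\mu_i}F(S\cup\{\mu_1,\dots,\mu_{i-1}\}).
\label{tele}
\end{equation}
Let $H$ be a connected subgraph containing $o$. An \emph{exit} from $H$ is a path
whose last edge is its only edge outside $H$. An \emph{ear} of $H$ is a path that
follows $H$ for zero or more steps, takes an edge outside $H$, and stops as soon as
it reaches a vertex of $H$ or a vertex it has already visited. Let ${\cal N}(H)$ be
the list of ears, in any order.

Suppose all ears are muted. An exit ending in $H$ is an ear, so it is muted. Any
other exit has a zero array, by (b) and induction toward the root from the ears that
extend it. The paths inside $H$ therefore receive the same inputs as when all exits
are muted. Thus, for every $S$,
\begin{equation}
X(S\cup{\cal N}(H))=X(S\cup S_H).
\label{ears}
\end{equation}

By a \emph{term of order $j$} we mean a function
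\begin{equation}
D(S)=\Delta_{\nu_1}\cdots\Delta_{\nu_j}X(B\cup S),
\label{term}
\end{equation}
where $B$ is a fixed set of paths and the \emph{support}
$H=\nu_1\cup\dots\cup\nu_j$ is a loop of order $j$ containing $e$. We first write $X$
as a sum of terms of orders one and two.

Apply Eq.~(\ref{tele}) to $X$, listing first all paths that return to $o$ and then
the other closed paths that begin with $e^+$. By (b) and (c), $X(S\cup{\cal N})=0$.
A path $\nu_1$ returning to $o$ is a cycle through $e$ and gives a term of order one.
Any other $\nu_1$ in the list is a cycle joined to $o$ by a tail, and in its summand
all returning paths are already muted. Apply Eq.~(\ref{tele}) to this summand, listing
the ears of $\nu_1$ that begin with $e^-$. When they are all muted, $R_-=0$, so $X=0$
by (c), whether or not $\nu_1$ is muted. Each of these ears $\nu_2$ removes the loose
end at $o$ and adds one independent cycle, so it gives a term of order two.

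Now let $D$ be a term of order $j\le k$ with support $H$. Adding an ear to a loop
gives a loop whose order is larger by one. Equation~(\ref{tele}) with the list
${\cal N}(H)$, combined with Eq.~(\ref{ears}), therefore writes $D(S)$ as
$D(S\cup S_H)$ plus terms of order $j+1$. Iterating,
\begin{equation}
X(S)=\sum_{D\text{ of order}\le k}D(S\cup S_H)+\sum_{D\text{ of order }k+1}D(S).
\label{exp}
\end{equation}
The sums run over the terms generated in this way. These terms do not depend on the
choice of $S$, and distinct terms have distinct sequences $(\nu_1,\dots,\nu_j)$.

Put $S=S_A$ with $e\in A$. If $H\not\subseteq A$, some $\nu_i$ or one of its prefixes
is already muted, and the summand vanishes. If $H\subseteq A$, then
$S_A\subseteq S_H$, so $D(S_A\cup S_H)=D(S_H)$ does not depend on $A$.

Next order the edges of $\Gamma$, and build an arbitrary $A\subseteq E$ by restoring
its edges in increasing order. Apply (a) and Eq.~(\ref{exp}) at each step. A loop
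$H\subseteq A$ appears only at the step that restores its largest edge. We obtain
\begin{equation}
\ln W(A)=\sum_{H\subseteq A,\ \beta(H)\le k}c(H)
+\sum_{H\subseteq A,\ \beta(H)=k+1}\tilde\kappa_A(H).
\label{exact}
\end{equation}
Here $c(H)$ does not depend on $A$, and $\tilde\kappa_A(H)$ is the sum of the terms
with support $H$ at that step. If $A$ is a loop of order at most $k$, the last sum is
empty. Comparison with Eq.~(\ref{kappa}) gives $c=\kappa$. For $A=E$,
Eq.~(\ref{exact}) is thus an exact formula for the remainder.

We count the terms in $\tilde\kappa_E(H)$, where $\beta(H)=j$. Each $\nu_i$ lies in
$H$ and ends at $o$ or at a vertex of degree at least three in $H$. Since
$\sum_a(\deg_Ha-2)=2j-2$, the degrees of the latter vertices sum to at most $6j-6$.
So there are at most $6j$ choices for the last step of $\nu_i$. The rest of $\nu_i$
is a self-avoiding walk between two given vertices. There are at most $2^j$ such
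walks, because their edge sets lie in one coset of the binary cycle space of $H$.
Hence there are at most $(6j2^j)^j$ terms.

{\it Step 3: the size of a term.} Give each nontrivial open path the strength of its
endpoint, and let $\theta(T)$ be the product of the strengths over a set $T$ of such
paths.

\medskip\noindent
{\it Lemma. Let $T$ be the set of nontrivial proper prefixes of nontrivial paths
$\nu_1,\dots,\nu_j$. For every $S$,}
\begin{equation}
|\Delta_{\nu_1}\cdots\Delta_{\nu_j}X(S)|\le(125j^4)^j\artanh\theta(T).
\label{lemma}
\end{equation}

\noindent
The lemma completes the proof of the theorem. In a term generated in Step 2, the last
vertex of $\nu_i$ occurs earlier on $\nu_i$ or on a preceding $\nu_l$. So every
vertex of $H$ other than $o$ is the endpoint of a member of $T$, and
$\theta(T)\le\theta(H)$. Multiplying by the number of terms gives
$|\tilde\kappa_E(H)|\le K_k\artanh\theta(H)$.

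To prove the lemma we record how the maps in Eq.~(\ref{rec}) contract. We have
$\varphi_\theta(z)=2\artanh(\theta\tanh(z/2))$. On the real line its range has length
$4\artanh\theta$. Its derivative $\theta/[1+(1-\theta^2)\sinh^2(z/2)]$ is even and
decreases in $|z|$, so among intervals of given length the centered one has the
largest image. Therefore
\begin{equation}
\tanh\frac{|\varphi_\theta(z)-\varphi_\theta(z')|}{4}\le\theta\tanh\frac{|z-z'|}{4}
\qquad(z,z'\in\mathbb{R}).
\label{real}
\end{equation}
On the strip $|\im z|<\pi/2$ the function $\varphi_\theta$ is holomorphic, being the
logarithm of a quantity with positive real part, and
\[
\tan\im\varphi_\theta(u+{\rm i}v)
=\frac{2\theta\sin v}{(1-\theta^2)\cosh u+(1+\theta^2)\cos v}.
\]
The modulus is largest at $u=0$, where
$\varphi_\theta({\rm i}v)=2{\rm i}\arctan(\theta\tan(v/2))$. Therefore
\begin{equation}
\tan\frac{|\im\varphi_\theta(z)|}{2}\le\theta\tan\frac{|\im z|}{2}
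\qquad(|\im z|<\pi/2).
\label{complex}
\end{equation}
Let $\|\cdot\|$ be the maximum norm on arrays. The map $L$ is monotone and commutes
with the addition of constants, so it is $1$-Lipschitz on real arrays. A sector
$|\arg\zeta|\le\alpha<\pi/2$ is preserved by positive combinations and by inversion.
So $L$ is holomorphic for $\|\im U\|<\pi/2$, with $|\im L(U)|\le\|\im U\|$.

Let $\mu$ be a nontrivial proper prefix of $\nu$. Write $w(\mu,\nu)$ for the product
of the strengths of the prefixes from $\mu$, included, to $\nu$, excluded. Whatever
is muted below the parent of $\nu$, each entry of the parent's array stays in the
same translate of the range of $\varphi_\theta$, or stays zero if the parent is
muted. Applying Eq.~(\ref{real}) at each further step toward the root, we find that
\begin{equation}
\text{muting $\nu$ changes $R_\mu$ by at most $4\artanh w(\mu,\nu)$ in norm.}
\label{one}
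\end{equation}
Put $\xi=\theta(T)$, and let $w_i$ be the product of the strengths of all nontrivial
proper prefixes of $\nu_i$. Then $\prod_iw_i\le\xi$, so some $w_i$ is at most
$\xi^{1/j}$. There is nothing to prove if $\xi=1$.

\emph{First suppose that $2^{-j}<\xi<1$.} Keep the difference in a path with
$w_i\le\xi^{1/j}$, and expand the others into $2^{j-1}$ summands. Since $X$ is
$2$-Lipschitz in each of $R_\pm$, Eq.~(\ref{one}) bounds the left side of
Eq.~(\ref{lemma}) by $2^{j+2}\artanh\xi^{1/j}$. From $1-\xi^{1/j}\ge(1-\xi)/j$ we get
\[
\artanh\xi^{1/j}\le\tfrac12\ln(2j)+\artanh\xi\le j2^j\artanh\xi .
\]
As $j4^{j+1}\le125^j$, the lemma holds in this case.

\emph{Now suppose that $\xi\le2^{-j}$.} For each $i$ with $w_i\le1/2$, and there is
at least one, let $\mu_i$ be the longest nontrivial proper prefix of $\nu_i$ with
$w(\mu_i,\nu_i)\le1/2$. Keep those $\mu_i$ that are not proper prefixes of another,
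with one index for each, and renumber so that they are $\mu_1,\dots,\mu_m$. The
subtrees rooted at these paths are disjoint. Let $T'$ be the set of their nontrivial
proper prefixes.

Remove from $T$ the set $T'$ and, for $i\le m$, the prefixes of $\nu_i$ from $\mu_i$
onward. Each remaining member is a prefix of some $\nu_i$ with $i>m$, and is strictly
longer than $\mu_i$ if $\mu_i$ was defined. For each $i>m$ the strengths of those
prefixes have product greater than $1/2$. Hence
\begin{equation}
\theta(T')\prod_{i\le m}w(\mu_i,\nu_i)\le2^{j-m}\xi .
\label{cover}
\end{equation}

Expand the differences with $i>m$ into $2^{j-m}$ summands, and fix one of them. We
may assume that no member of $T'$ is muted, since otherwise the summand vanishes. For
$i\le m$, muting $\nu_i$ affects $X$ only by adding an array $v_i$ to $R_{\mu_i}$.
This array does not depend on whether the other $\nu_l$, $l\le m$, are muted. By
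Eq.~(\ref{one}), $\|v_i\|\le5w(\mu_i,\nu_i)$. Replace $R_{\mu_i}$ by
$R_{\mu_i}+z_iv_i$ and run the recursion from there to the root. Up to sign, the
summand equals
\begin{equation}
\int_{[0,1]^m}\partial_1\cdots\partial_mX\;dz_1\cdots dz_m,
\qquad\partial_i=\partial/\partial z_i .
\label{int}
\end{equation}

To bound the integrand we treat an entire chain of the tree as one map. Let $\rho$
be the root or a member of $T'$, and let $\nu$ be a prefix of $\rho$, possibly $\rho$
itself. Let $\Psi$ send the arrays of the open children of $\rho$ to the output at
$\nu$, with all other inputs held at real values. The output is $R_\nu$, or $X$ if
$\nu$ is the root. On the domain we use the sum of the norms of the arrays. Let $w$
be the product of the strengths of the nontrivial paths from $\nu$ to $\rho$
inclusive. By Eq.~(\ref{complex}), $\Psi$ is holomorphic near every input whose
imaginary part has norm at most one, and there
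$\|\im\Psi\|\le4w\tan(1/2)\le5w/2$. This includes the factor two at the root.

Restrict $\Psi$ to the polydisc of radius $1/n$ about a real input, spanned by $n$
real directions of unit norm. For a holomorphic function, the Fourier coefficient of
index $(1,\dots,1)$ on the boundary torus is $2{\rm i}$ times that of its imaginary
part. The $n$th derivative, as a multilinear map on real directions, therefore obeys
\begin{equation}
\|\Psi^{(n)}\|\le5n^nw\qquad(n\ge1).
\label{cauchy}
\end{equation}
The constant does not depend on the length of the chain, on the degrees or on the
alphabets.

Let $I\subseteq\{1,\dots,m\}$ be nonempty, and let $\nu$ be a common prefix of the
$\mu_i$, $i\in I$. Apply $\partial_I=\prod_{i\in I}\partial_i$ to the output at $\nu$.
If $I=\{i\}$, the result is $v_i$ when $\nu=\mu_i$. Otherwise it has norm at most
$5w\|v_i\|$, by Eq.~(\ref{cauchy}) with $\rho$ the parent of $\mu_i$.

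If $|I|\ge2$, take for $\rho$ the longest common prefix of these $\mu_i$, and let
${\bm R}$ be the tuple of arrays of its open children. The variables $z_i$, $i\in I$,
enter only through ${\bm R}$, so the chain rule gives
\[
\sum_{\{I_1,\dots,I_n\}}\Psi^{(n)}[\partial_{I_1}{\bm R},\dots,\partial_{I_n}{\bm R}],
\]
summed over the partitions of $I$. The tuple $\partial_{I_l}{\bm R}$ is zero unless
all the $\mu_i$, $i\in I_l$, lie in the subtree of one child of $\rho$. In that case
only the component of that child can be nonzero. In particular, only partitions with
$n\ge2$ contribute, and the argument can be repeated on each block.

Starting at the root with $I=\{1,\dots,m\}$, we arrive at a sum over rooted trees with
$m$ labeled leaves in which each internal node has $n\ge2$ children. Such a tree has
at most $2m-1$ nodes, and its values of $n$ are at most $m$ and sum to at most $2m-2$.
Recording the parent of each node shows that there are at most $m^{2m-2}$ trees. For
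each tree, every member of $T'$ lies on at least one of the chains to which
Eq.~(\ref{cauchy}) is applied. Since strengths are at most one,
\[
|\partial_1\cdots\partial_mX|\le m^{2m-2}\,5^{2m-1}\,m^{2m-2}\,\theta(T')\prod_{i\le m}\|v_i\|
\le(125m^4)^m\,\theta(T')\prod_{i\le m}w(\mu_i,\nu_i).
\]
By Eqs.~(\ref{cover}) and (\ref{int}), the left side of Eq.~(\ref{lemma}) is at most
$4^{j-m}(125m^4)^m\xi\le(125j^4)^j\artanh\xi$. This proves the lemma and the theorem.

{\bf Derivation of the corollaries.} Let $H$ be a loop of order $k+1$. Suppressing its
vertices of degree two leaves a connected multigraph, its \emph{kernel}, with at most
$2k$ vertices and $3k$ edges. For each $k$ there are finitely many kernels.

For Corollary 1, fix the isomorphism type of $H$, distinguishing spin vertices from
interaction vertices. Suppose it has $v$ spins and $m$ interactions, the latter of
degrees $s_1,\dots,s_m$ in $H$. The spins can be placed in at most $N(N-1)^{v-1}$
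ways. The expected sum of $t_a$ over the selected sets that contain $s$ given spins is
\[
d\,\mathbb{E}t\,\binom{N-s}{r-s}\Big/\binom{N-1}{r-1}\le\lambda\,(r-1)^{s-2}(N-1)^{1-s}.
\]
Distinct sets are independent. Moreover $v+m-\sum_is_i=-k$ and $\sum_i(s_i-2)\le2k$.
So the sum of $\prod_at_a$ over all loops of this type has expectation at most
$2(r-1)^{2k}(N-1)^{-k}\lambda^m$. A type is determined by its kernel, the kinds of the
kernel vertices, and the number of interactions inside each kernel edge. Summing at
most $3k$ geometric series shows that
\[
\mathbb{E}\sum_{\beta(H)=k+1}\ \prod_{\text{interactions }a\in H}t_a
\le c'_{k,r}\,[N(1-\lambda)^3]^{-k}.
\]
By Markov's inequality, the sum is at most $\delta/(2K_k)$ with the probability stated
in Eq.~(\ref{random}). On that event each $\theta(H)$ in Eq.~(\ref{main}) is at most
$1/2$, so $\artanh\theta(H)\le2\theta(H)$ and ${\cal E}_k\le\delta$.

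To see that the threshold is sharp, take $r=2$, the zero-field Ising ferromagnet with
$\tanh J=t$, fixed $d$ and $t$ with $dt>1$, and the symmetric BP solution. Then
$Z/Z_0$ is the uniform average of $\prod(1+t\sigma_i\sigma_l)$, so
$\ln(Z/Z_0)=O(N)$ with high probability. A cycle with $\ell$ bonds has
$\kappa=\ln(1+t^\ell)\ge t^\ell/2$. The one-loop sum is therefore at least half the
conditional mean number of cycles left when each bond is kept with probability $t$.
The thinned graph is an Erd\H{o}s--R\'enyi graph of mean degree $dt>1$. With high
probability such a graph has a complete minor on $s\ge c\sqrt N$ vertices, where
$c=c(dt)>0$ \cite{FKO}, and hence at least $(s-1)!/2$ cycles. Thus
${\cal E}_1\to\infty$ in probability.

For Corollary 2, all kernel vertices are spins. Let $\Theta=(\theta_{il})$ and
$G=\sum_{n\ge1}\Theta^n$. The row sums of $G$ are at most $1/(1-\lambda)$, and its
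entries are at most $\eta/(1-\lambda)$. For a given kernel, $\sum_H\theta(H)$ is at
most the sum, over placements of the kernel vertices, of the product of $G$ over the
kernel edges. Choose a spanning tree of the kernel. Use the entry bound on the $k+1$
edges outside it, and the row bound on its own edges. This gives
$N\eta^{k+1}(1-\lambda)^{-3k}$. Finally, two interactions of $H$ at a common spin have
strengths summing to less than one. Hence $\theta(H)\le1/4$ and
$\artanh\theta(H)\le2\theta(H)$, and Eq.~(\ref{dense}) follows.

{\bf Comments, Conclusions and Outlook.} When BP has several solutions, each gives its
own $Z_0$ and its own cumulants. The right side of Eq.~(\ref{main}) is the same for
all of them. If it is small, their $k$-loop approximations are all accurate, and no
search for a best solution is needed.

The closest rigorous results are those of Midha and Zhang \cite{MZ} and their
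extensions \cite{MSTA,MZMAG}, reviewed in \cite{Review}. For a network with $N$
vertices and maximal degree $z$, they assume
$|\varepsilon(H)|\le{\rm e}^{-c|E(H)|}$ for all loops, with $c$ above a threshold
$c_0$ of order $\ln z$. They conclude that the cluster expansion cut at $m$ edges has
error $O(N{\rm e}^{-(c-c_0)(m+1)})$. Earlier, the loop series had been controlled for
independent sets \cite{CCGSS} and for codes at high noise \cite{MV}.
Equation~(\ref{main}) has no decay hypothesis and no degree bound, and it does not
involve loops of order above $k+1$. This is what allows Corollary 1 to treat
unbounded degrees up to a sharp threshold. On the other hand, the results of
\cite{MZ,MSTA} cover complex tensors and use the actual loop weights, so they are not
special cases of ours.

The cumulants are an edge-set version of those of Welling, Gelfand and Ihler
\cite{WGI}, who studied their truncation numerically. Corrections ordered by the
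number of cycles, including finite-size corrections on random graphs, were derived by
the methods of theoretical physics in \cite{MR,Ferrari,Altieri}. The tree in Step 1
adapts the self-avoiding-walk tree of Weitz \cite{Weitz} and its multi-spin form due
to Nair and Tetali \cite{NT}. Ihler \cite{Ihler} used that tree to bound the error of
uncorrected BP marginals. Birkhoff contraction \cite{Birkhoff} is an established tool
for multi-spin recursions, see for example \cite{LY}, and so is the continuation of
tree recursions to complex arguments \cite{LSS,SS}. The ingredients we believe to be
new are the extension of the recursion to arbitrary muted sets, the expansion
(\ref{exact}) by ears, and the estimate (\ref{lemma}).

The bound has limits. It holds at every temperature, but it is informative only when
its right side is small, in total or per vertex. The strengths ignore the damping
caused by strong external fields, and they equal one for hard constraints such as
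parity checks. A version with strengths adapted to the BP solution would be needed
for decoding and for ordered phases. We have not optimized $K_k=2^{O(k^2)}$. Whether
it can be lowered to $k^{O(k)}$ is open, and the answer would matter for truncation at
an order that grows with the size of the graph.

\end{document}
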